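# Exact minimax risk over all cluster designs in nonparametric mixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian nonparametric mixed effects model with $q$ clusters of fixed size $N\ge2$. The population function is periodic with Sobolev smoothness $s$, and the random effect functions have continuous covariance and constant variance. As $q\to\infty$, we find the exact minimax integrated squared error when the covariates may be chosen along with the estimator, even sequentially. It is Pinsker's bound for $qN_*$ observations free of random effects, where $N_*$ solves a convex problem over point configurations. For stationary random effects we characterize when independent uniform covariates are optimal; for $s\ge2$ they never are. For one covariate and $s\ge2$ we find the limit of $N-N_*$ for large $N$ in closed form, and show that the remainder has exact order $N^{-1/2}$. For $s=2$ the limit is $0.90319\ldots$. The proof rests on a sharp crystallization inequality for an oscillating pair potential.

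*AMS subject classifications:* 62G08, 62K05, 62C20

*Keywords:* Mixed effects models; Minimax lower bounds; Pinsker's constant; Optimal design; Crystallization

## 1. Introduction

Random effects reduce the information that clustered data carry about a regression function, and much work has gone into recovering it. González Manteiga, Lombardía, Martínez Miranda and Sperlich [11] compare three ways of combining kernel weights with the within-cluster covariance, and choose the bandwidth by bootstrap. Their theory assumes independent covariates, while their bandwidth experiments use an equidistant grid. This raises the question answered here: how small can the error be made if both the estimator and the arrangement of the clusters are free?

We take their one-way model with balanced clusters and the same covariate in both parts,

$$y_{ij}=m(x_{ij})+v_i(x_{ij})+\varepsilon_{ij},\qquad j=1,\dots,N,\quad i=1,\dots,q. \tag{1.1}$$

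The errors have variance $\sigma^2$ and the random functions $v_i$ have variance $\tau^2$. For *longitudinal data*, a design is a schedule of visits. For *clustered data*, it says which units share a block. The *nested-error model* is the case of constant $v_i$. Its shrinkage factor is

$$\kappa=\frac{N\tau^2}{\sigma^2+N\tau^2}.$$

Methods can be compared by asking how many observations without random effects one cluster is worth. Consider the nested-error model with independent covariates. The leading variance term in [11, Lemma 1], for the estimator of Park and Wu [14], makes a cluster worth $N\sigma^2/(\sigma^2+\tau^2)$ observations, as under working independence [13]. Chen and Jin [5] and Chen, Fan and Jin [4] refine the local weights, and [4] proves linear minimax efficiency. Wang [20] uses the whole cluster and reaches $N-\kappa$.

These results take the design as given. So do the rate results of Cai and Yuan [3], who compare common and independent designs, and the recent work [15,18]. Sharp risk bounds over designs are known for independent errors [8,9], and optimal designs with random blocks have been studied for parametric regression [2]. We know of no sharp bound over designs for (1.1). Our contribution has three parts, all under assumptions A1–A3 below.

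First, we prove that the best possible worth of a cluster is a number $N_*$ given by a convex variational problem. The lower bound covers all estimators and all designs, including those that react to earlier responses. The covariance function of $v_i$ enters only through $\tau^2$.

Second, we show that the benchmark $N-\kappa$ can be beaten exactly when $(1-|\xi|^s)_+^2$ fails to be positive definite. This happens in every dimension when $s\ge2$, so it includes the second-order smoothness used in [11].

Third, for one covariate and $s\ge2$ we find the least number of observations that a random effect costs in large clusters. It is the ground state energy of a pair potential that changes sign, and we prove that arithmetic progressions attain it. The method is the linear programming bound of Cohn and Elkies [6] and Cohn and Kumar [7]; the auxiliary function and the stability estimate are new. The optimality theorem on the line in [7] needs a completely monotone potential. The closest result is that of Sütő [19] for potentials whose Fourier transform is nonnegative with compact support. It requires the transform to vanish at all nonzero points of the dual lattice, which fails at our optimum.

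Section 2 gives the minimax theorem and the comparison with independent covariates. Section 3 evaluates the cost of a random effect, and Section 4 concludes. The proofs are in the Appendix.

## 2. Minimax estimation over all designs

### 2.1. The effective size of a cluster

Let $\mathbb T^k=\mathbb R^k/\mathbb Z^k$ and $e(t)=\exp(2\pi\mathrm it)$. Write $\mathcal Ff(x)=\int f(t)e(-t\cdot x)\,dt$, and let $\theta_\omega$, $\omega\in\mathbb Z^k$, be the Fourier coefficients of $m$. The numbers $k\ge1$, $N\ge2$ and $s,L,\sigma,\tau>0$ are fixed.

- **A1.** The function $m$ belongs to the class $W$ of continuous real functions on $\mathbb T^k$ with $|\theta_0|\le L$ and $\sum_\omega|\omega|^{2s}|\theta_\omega|^2\le L^2$.
- **A2.** The $v_i$ are i.i.d. centered Gaussian processes on $\mathbb T^k$ with continuous covariance $\gamma$ and $\gamma(x,x)=\tau^2$.
- **A3.** The $\varepsilon_{ij}$ are i.i.d. normal with mean zero and variance $\sigma^2$, independent of the $v_i$.

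A *design* takes observations one at a time until each cluster has $N$. The next cluster and covariate may depend on all earlier data and on external randomization. Fixed and random designs are special cases. With $\|\cdot\|$ the $L^2$ norm, put

$$R_q=\inf_{\text{design}}\ \inf_{\widehat m}\ \sup_{m\in W}E\|\widehat m-m\|^2 .$$

Let

$$\ell(\xi)=(1-|\xi|^s)_+,\qquad A=\int_{\mathbb R^k}\ell^2,\qquad w=\ell^2/A .$$

Pinsker's bound [16] for $t$ observations without random effects is

$$\mathcal P(t)=\min_{T>0}\left\{\frac{\sigma^2AT^k}{t}+L^2T^{-2s}\right\}. \tag{2.1}$$

It is a constant multiple of $t^{-2s/(2s+k)}$.

A configuration $X=(u_1,\dots,u_p)$ of points of $\mathbb R^k$, with repetitions allowed, has *structure factor*

$$S_X(\xi)=\frac1p\Big|\sum_{j=1}^pe(\xi\cdot u_j)\Big|^2 .$$

Let $\mathcal S_N$ be the set of finite convex combinations of structure factors with $p=N$. Its elements satisfy $0\le S\le N$. Define

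$$\Phi(S)=\int\frac{w(\xi)}{N-\kappa S(\xi)}\,d\xi,\qquad \frac1{N_*}=\inf_{S\in\mathcal S_N}\Phi(S). \tag{2.2}$$

**Theorem 1.** *Under A1–A3, $R_q=(1+o(1))\,\mathcal P(qN_*)$ as $q\to\infty$.*

### 2.2. A design and an estimator that approach the bound

Fix $S\in\mathcal S_N$, so that $S=ES_X$ for a random configuration $X$ with finitely many values. Let $T$ be the minimizer in (2.1) for $t=q/\Phi(S)$. Put

$$\mathbf Q=\mathbf I-\frac\kappa N\mathbf 1\mathbf 1^t,\qquad J_\omega=N-\kappa S(\omega/T).$$

**Step 1.** Independently for each $i$, draw a copy $(u_{i1},\dots,u_{iN})$ of $X$ and an independent uniform point $U_i\in\mathbb T^k$. Observe cluster $i$ at $x_{ij}=U_i+u_{ij}/T$.

**Step 2.** Take one observation from each of the first $q_0=\lceil\sqrt q\,\rceil$ clusters. Form the pilot $\widetilde m$ from their empirical Fourier coefficients $\widetilde\theta_\omega$ for $|\omega|\le q_0^{1/(2s+k)}$, setting the other coefficients to zero.

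**Step 3.** With $\mathbf e_{i\omega}=(e(\omega\cdot x_{ij}))_j$ and $\widetilde{\mathbf m}_i=(\widetilde m(x_{ij}))_j$, compute

$$\widehat\theta_\omega=\widetilde\theta_\omega+\frac1{(q-q_0)J_\omega}\sum_{i>q_0}\mathbf e_{i\omega}^*\mathbf Q(\mathbf y_i-\widetilde{\mathbf m}_i).$$

**Step 4.** Return $\widehat m(x)=\sum_\omega\ell(\omega/T)\widehat\theta_\omega e(\omega\cdot x)$.

Correcting a pilot by weighted residuals from the whole cluster is the idea of [20]. We show that the maximal risk of this procedure is at most $(1+o(1))\mathcal P(q/\Phi(S))$. The procedure is not sequential and uses $\gamma$ only through $\tau^2$. Its risk bound needs only the first two moments in A2 and A3.

### 2.3. When are independent covariates optimal?

For a cluster at $\mathbf x=(x_1,\dots,x_N)$, let $\mathbf V=\sigma^2\mathbf I+(\gamma(x_j,x_l))_{j,l}$. Let $R_q^{\rm ind}$ be the minimax risk when all covariates are i.i.d. uniform, and for that design put $N_0=\sigma^2E\operatorname{tr}\mathbf V^{-1}$.

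**Theorem 2.** *Assume A1–A3.*

*(i) We have $N_*\ge N-\kappa$, with equality if and only if $w$ is positive definite on $\mathbb R^k$. For $s=1$, equality holds if and only if $k\le3$. For $s\ge2$ it never holds.*

*(ii) If $\gamma$ is stationary and known, then $R_q^{\rm ind}=(1+o(1))\mathcal P(qN_0)$. Moreover $N_0\le N-\kappa$, with equality if and only if $\gamma\equiv\tau^2$.*

Part (ii) is the minimax counterpart of the variance formula in [20]. For stationary $\gamma$ and integer $s$, the two parts show that independent covariates are asymptotically optimal precisely in the nested-error model with $s=1$ and $k\le3$.

Their loss can be large. If $\gamma$ tends to zero off the diagonal, then $N_0\to N\sigma^2/(\sigma^2+\tau^2)$, whereas $N_*>N-1$ always.

## 3. The smallest cost of a random effect

The difference $N-N_*$ is the number of observations lost per cluster under the best design. To evaluate it, define the energy of a $p$-point configuration and its infimum over all finite configurations:

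$$\mathcal E(X)=\int wS_X=1+\frac1p\sum_{j\ne l}\mathcal Fw(u_j-u_l),\qquad c_{k,s}=\inf_X\mathcal E(X).$$

Limits in $N$ below concern the constant (2.2) with $\sigma,\tau$ fixed. They are thus taken after $q\to\infty$.

**Theorem 3.** *For all $k$ and $s$,*

$$N-\kappa\le N_*\le N-\kappa c_{k,s},\qquad \lim_{N\to\infty}(N-N_*)=c_{k,s}.$$

### 3.1. The exact solution for one covariate

For $s\ge2$ let

$$b=\frac{2s+2+\sqrt{4s^2-4s-2}}{4s+2},\qquad a=b^{1/s}.$$

Cut a configuration on the line at every gap longer than $2/a$. We call the pieces *runs* and write $r(X)$ for their number.

**Theorem 4.** *Let $k=1$ and $s\ge2$.*

*(i) The minimal energy is*

$$c_{1,s}=\frac{(s+1)(2s+1)}{s}\,b^{1+1/s}(1-b).$$

*The progression $X_p=(1/a,2/a,\dots,p/a)$ has energy $c_{1,s}+O(1/p)$.*

*(ii) There is $\delta=\delta(s)>0$ such that every $p$-point configuration satisfies*

$$\mathcal E(X)\ge c_{1,s}+\delta\,r(X)/p .$$

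*(iii) There are $C_1,C_2>0$, depending on $s,\sigma,\tau$, such that for all large $N$*

$$C_1N^{-1/2}\le N-N_*-c_{1,s}\le C_2N^{-1/2}.$$

In particular,

$$c_{1,2}=\frac{3(9-\sqrt6)}{20}\sqrt{\frac{6+\sqrt6}{10}}=0.90319\ldots,\qquad \lim_{s\to\infty}c_{1,s}=\frac12 .$$

The upper bound in (iii) is obtained by splitting each cluster into about $\sqrt N$ well separated progressions of about $\sqrt N$ points. In the design of Section 2.2 their spacing is $1/(aT)$.

**Remark 1.** The single progression $X_N$ does badly. It has $S_{X_N}(\xi)\ge N(1-CN^2\xi^2)$, so $N-\kappa S_{X_N}$ is bounded on $|\xi|\le N^{-3/2}$. Hence $\Phi(S_{X_N})-1/N$ is at least of order $N^{-3/2}$, and $N-1/\Phi(S_{X_N})$ is at least of order $\sqrt N$.

Table 1 evaluates the bounds at cluster sizes and variances used in the nested-error simulations of [11]. Most of the possible improvement there comes from using whole clusters. A further strict gain is available from the design, but no design and estimator can add as much as 2.5% to the effective size.

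**Table 1.** Effective cluster sizes for $k=1$, $s=2$. The optimum satisfies $N-\kappa<N_*\le N-\kappa c_{1,2}$.

| $N$ | $(\sigma^2,\tau^2)$ | Variance term of [11] | $N-\kappa$ | $N-\kappa c_{1,2}$ |
|---|---|---|---|---|
| 4 | (0.3, 0.3) | 2 | 3.200 | 3.277 |
| 6 | (0.3, 0.3) | 3 | 5.143 | 5.226 |
| 6 | (0.1, 0.5) | 1 | 5.032 | 5.126 |
| 6 | (0.5, 0.1) | 5 | 5.455 | 5.507 |

## 4. Conclusions

Under A1–A3, no choice of weights, bandwidths or sampling scheme takes the maximal integrated risk asymptotically below $\mathcal P(qN_*)$, and this level can be reached. For smoothness two or more, reaching it requires dependent covariates within clusters, at least for stationary random effects.

The results concern integrated risk, periodic functions and balanced clusters, and the procedure uses $s,L,\sigma,\tau$. For fixed $N$, in the cases where $N_*>N-\kappa$, we have characterized and bounded $N_*$ but have no closed form. The value of $c_{k,s}$ for $k\ge2$ and $s\ge2$ remains open.

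## Appendix

The letters $c,c',C$ denote positive constants that may change from line to line.

### A.1. Appendix A: proof of Theorem 1

Let $\overline{\mathcal S}_N$ be the weak* closure of $\mathcal S_N$ in $L^\infty(\mathbb R^k)$. It is compact, metrizable, convex and invariant under dilations. Suppose configurations $X_1,\dots,X_h$ have $p_1+\dots+p_h=N$ points. Translating them far apart and applying the Riemann–Lebesgue lemma gives

$$N^{-1}(p_1S_{X_1}+\dots+p_hS_{X_h})\in\overline{\mathcal S}_N . \tag{A.1}$$

The first lemma is an equivalence theorem in the sense of Kiefer and Wolfowitz [12], with an extra identity that comes from dilations.

**Lemma 1.** *The minimum of $\Phi$ on $\overline{\mathcal S}_N$ equals $1/N_*$ and is attained at a continuous even function $S_*$. With $J=N-\kappa S_*$,*

$$\int\frac{\ell^2}{J^2}(N-\kappa S)\le\int\frac{\ell^2}J=\frac A{N_*}\quad\text{for all }S\in\overline{\mathcal S}_N, \tag{A.2}$$

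$$\int\frac{\ell(1-\ell)}J=\frac k{2s}\int\frac{\ell^2}J. \tag{A.3}$$

**Proof.** On functions with values in $[0,N]$, the functional $\Phi$ is convex and continuous in $L^2$ of the unit ball. It is therefore weakly lower semicontinuous and attains its minimum on $\overline{\mathcal S}_N$. By Mazur's lemma the minimum is $1/N_*$.

Each element of $\mathcal S_N$ is the Fourier transform of a symmetric positive measure of mass $N$. Along a sequence converging to $S_*$, take a vague subsequential limit of these measures. Testing against Schwartz functions shows that $S_*$ equals its Fourier transform almost everywhere. So $S_*$ may be taken continuous and even.

The derivative of $\Phi((1-t)S_*+tS)$ at $t=0$ is nonnegative, which is (A.2). Finally,

$$A\,\Phi(S_*(\cdot/t))=t^k\int\frac{\ell^2(t\xi)}{J(\xi)}\,d\xi$$

is minimal at $t=1$, where $\partial_t\ell^2(t\xi)=-2s\ell(\xi)(1-\ell(\xi))$. This gives (A.3). ∎

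The information in one cluster at frequency $\omega$ is $\sigma^{-2}\iota_{\mathbf x}(\omega)$, where

$$\iota_{\mathbf x}(\omega)=\sigma^2\sum_{j,l}(\mathbf V^{-1})_{jl}\,e(\omega\cdot(x_j-x_l))\in[N(1-\kappa),N].$$

**Lemma 2.** *If $\varphi\ge0$ is even, continuous and compactly supported, then*

$$\limsup_{T\to\infty}\ \sup_{\mathbf x}\ T^{-k}\sum_\omega\varphi(\omega/T)\iota_{\mathbf x}(\omega)\le\sup_{S\in\overline{\mathcal S}_N}\int\varphi\,(N-\kappa S).$$

**Proof.** Take a sequence $(T,\mathbf x)$ realizing the left side. Along a subsequence, each $x_j$ converges to some $\bar x_j$, and each $T\operatorname{dist}(x_j,x_l)$ converges in $[0,\infty]$. Finiteness of the limit partitions the indices into classes $K$. Along a further subsequence, $T$ times the shortest displacement of $x_j$ from a fixed member of its class converges to some $u_j\in\mathbb R^k$.

Put $\varphi_T(d)=T^{-k}\sum_\omega\varphi(\omega/T)e(\omega\cdot d)$. Within a class, Riemann sums give $\varphi_T(x_j-x_l)\to\mathcal F\varphi(u_j-u_l)$. Between classes the limit is zero. For smooth $\varphi$ this follows from the Poisson formula $\varphi_T(d)=\sum_{z\in\mathbb Z^k}\mathcal F\varphi(T(d+z))$, and uniform approximation extends it to continuous $\varphi$.

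Let $\boldsymbol\Gamma=(\gamma(\bar x_j,\bar x_l))$ and $\mathbf D=\boldsymbol\Gamma(\sigma^2\mathbf I+\boldsymbol\Gamma)^{-1}$. Then $\sigma^2\mathbf V^{-1}\to\mathbf I-\mathbf D$. Rows of $\boldsymbol\Gamma$ in the same class coincide and $\mathbf D$ is symmetric, so $D_{jl}$ has a common value $D_K$ for $j,l\in K$. The eigenvalues of $\boldsymbol\Gamma$ are at most $N\tau^2$. Hence $\mathbf D\succeq\boldsymbol\Gamma/(\sigma^2+N\tau^2)$ and $D_K\ge\kappa/N$.

The limit along our sequence is

$$N\int\varphi-\sum_KD_K\int\varphi(\xi)\Big|\sum_{j\in K}e(\xi\cdot u_j)\Big|^2d\xi .$$

Replacing $D_K$ by $\kappa/N$ can only increase it. Now apply (A.1). ∎

*Lower bound.* Let $T_q$ be the minimizer in (2.1) for $t=qN_*$. Then

$$L^2=\frac k{2s}\,\frac{\sigma^2AT_q^{2s+k}}{qN_*},\qquad \mathcal P(qN_*)=\Big(1+\frac k{2s}\Big)\frac{\sigma^2AT_q^k}{qN_*}. \tag{A.4}$$

Fix a small $\eta>0$. Put $T=(1-\eta)T_q$ and $\Omega=\{\omega:\eta T\le|\omega|<T\}$, and define

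$$\ell_\omega=\ell(\omega/T),\qquad I_\omega=\frac{qJ(\omega/T)}{\sigma^2},\qquad \mu_\omega=\frac{\ell_\omega}{I_\omega}.$$

For $\omega\in\Omega$ let $\lambda_\omega=\mu_\omega/(1-\ell_\omega)$, so that $\lambda_\omega^{-1}=\mu_\omega^{-1}-I_\omega$.

Let $m$ be a random real trigonometric polynomial with frequencies in $\Omega$. Its coefficients in the orthonormal sine and cosine basis are independent centered normal variables with variances $\lambda_\omega$. By (A.3) and (A.4),

$$E\sum_\omega|\omega|^{2s}|\theta_\omega|^2=T^{2s}\sum_{\Omega}\frac{\ell_\omega(1-\ell_\omega)}{I_\omega}\le(1+o(1))(1-\eta)^{2s+k}L^2 .$$

The variance of the sum is $O(T^{k+4s}q^{-2})=O(T^{-k})$. Thus $P(m\in W)\to1$.

For any design, the factors of the likelihood that describe the choice of covariates do not involve $m$. The remaining factors multiply, within each cluster, to a normal density with covariance $\mathbf V_i$. The posterior is therefore Gaussian, and its precision is the prior precision plus the information matrix of the realized design. Call its covariance $\boldsymbol\Sigma$.

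In the basis of complex exponentials, the information matrix has diagonal $\mathcal I_\omega=\sigma^{-2}\sum_i\iota_{\mathbf x_i}(\omega)$. For positive definite $\mathbf B$ we have $(\mathbf B^{-1})_{\omega\omega}\ge1/B_{\omega\omega}$. Together with $1/z\ge2\mu-\mu^2z$ for $z>0$, this gives

$$\operatorname{tr}\boldsymbol\Sigma\ge\sum_\Omega\frac1{\lambda_\omega^{-1}+\mathcal I_\omega}\ge\sum_\Omega(\mu_\omega+\mu_\omega^2I_\omega)-\sum_{\mathbb Z^k}\mu_\omega^2\mathcal I_\omega .$$

Lemma 2 with $\varphi=\ell^2/J^2$ and (A.2) show that, uniformly over realized designs,

$$\sum_{\mathbb Z^k}\mu_\omega^2\mathcal I_\omega\le\frac{\sigma^2T^k}q\Big(\frac A{N_*}+o(1)\Big). \tag{A.5}$$

By Riemann sums and (A.3),

$$\sum_{\mathbb Z^k}(\mu_\omega+\mu_\omega^2I_\omega)=\frac{\sigma^2T^k}q\Big\{\Big(2+\frac k{2s}\Big)\frac A{N_*}+o(1)\Big\}.$$

For large $q$, frequencies with $|\omega|<\eta T$ contribute at most $C\eta^kT^k/q$ to this sum, with $C$ free of $\eta$. So every realized design satisfies

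$$\operatorname{tr}\boldsymbol\Sigma\ge\rho_q:=\{(1-\eta)^k-C\eta^k-o(1)\}\,\mathcal P(qN_*),$$

where $\rho_q$ is deterministic. Also $\|\boldsymbol\Sigma\|_{\rm op}\le\max\lambda_\omega=O(1/q)=o(\rho_q)$.

By Anderson's inequality, a ball of given radius has the largest posterior probability when it is centered at the posterior mean. Chebyshev's inequality then gives, for any estimator,

$$P\{\|\widehat m-m\|^2<(1-\eta)\rho_q\mid\text{data}\}\le\frac{2\|\boldsymbol\Sigma\|_{\rm op}}{\eta^2\rho_q}=o(1)$$

uniformly in the data. Consequently

$$\sup_WE\|\widehat m-m\|^2\ge E\big[\|\widehat m-m\|^2\,1\{m\in W\}\big]\ge(1-\eta)(1-o(1))\rho_q .$$

Letting $\eta\downarrow0$ proves the lower bound.

*Upper bound.* Consider Steps 1–4. Since $\|m\|^2\le2L^2$, each pilot coefficient has variance $O(1/q_0)$. Hence $d=m-\widetilde m$ satisfies $\sup_WE\|d\|^2=O(q_0^{-2s/(2s+k)})\to0$.

Condition on the pilot, and put $\mathbf d_i=(d(x_{ij}))_j$ for $i>q_0$. Averaging over the uniform shift gives

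$$E\,\mathbf e_{i\omega}^*\mathbf Q\mathbf d_i=(\theta_\omega-\widetilde\theta_\omega)\sum_{j,l}Q_{jl}\,E\,e(\omega\cdot(x_{il}-x_{ij}))=(\theta_\omega-\widetilde\theta_\omega)J_\omega .$$

So $\widehat\theta_\omega$ is unbiased.

Clusters have diameter $O(1/T)$, so $\mathbf V_i\to\sigma^2\mathbf I+\tau^2\mathbf 1\mathbf 1^t=\sigma^2\mathbf Q^{-1}$ uniformly. As $\|\mathbf Q\|_{\rm op}\le1$, a summand in Step 3 has second moment at most $\sigma^2J_\omega+o(1)+N^2\|d\|^2$. Since $J_\omega\ge N(1-\kappa)$,

$$E|\widehat\theta_\omega-\theta_\omega|^2\le(1+o(1))\frac{\sigma^2}{qJ_\omega}$$

uniformly in $\omega$ and $m$. Finally, $1-\ell(\omega/T)\le|\omega/T|^s$ yields

$$\sup_WE\|\widehat m-m\|^2\le(1+o(1))\frac{\sigma^2AT^k\Phi(S)}q+L^2T^{-2s}=(1+o(1))\mathcal P(q/\Phi(S)).$$

Let $\Phi(S)$ approach $1/N_*$. ∎

### A.2. Appendix B: proofs of Theorems 2 and 3

**Proof of Theorem 2(i).** By (A.1), $1\in\overline{\mathcal S}_N$, so $N_*\ge N-\kappa$. Jensen's inequality gives

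$$\Phi(S)\ge\Big(N-\kappa\int wS\Big)^{-1}. \tag{A.6}$$

If $w$ is positive definite, then $\mathcal Fw\ge0$. All energies are then at least one, and $N_*=N-\kappa$.

Otherwise choose $u$ with $\mathcal Fw(u)<0$. One pair and $N-2$ single points in (A.1) give $S(\xi)=1+(2/N)\cos(2\pi u\cdot\xi)$. The derivative of $\Phi(1+t(S-1))$ at $t=0$ is $2\kappa\,\mathcal Fw(u)/\{N(N-\kappa)^2\}<0$. Hence $N_*>N-\kappa$.

The function $(1-|\xi|)_+^\nu$ is positive definite on $\mathbb R^k$ if and only if $\nu\ge(k+1)/2$; see [1,10]. This settles $s=1$.

Let $s\ge2$. If $w$ were positive definite, so would be $f(t)=(1-|t|^s)_+^2$ on the line. Poisson summation would give the contradiction

$$1=\sum_jf(j)=\sum_j\mathcal Ff(j)\ge\int f=\frac{4s^2}{(s+1)(2s+1)}\ge\frac{16}{15}.\qquad∎$$

**Proof of Theorem 2(ii).** Put $J_\omega=E\iota_{\mathbf x}(\omega)$. The Riemann–Lebesgue lemma removes the off-diagonal terms, so $J_\omega\to N_0$ as $|\omega|\to\infty$.

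For the upper bound, use Steps 2–4 with this $J_\omega$, with $\sigma^2\mathbf V_i^{-1}$ in place of $\mathbf Q$, and with $T$ chosen for $t=qN_0$. A common shift of a cluster changes neither its law nor $\mathbf V_i$. The bias and variance calculations of Appendix A therefore apply, and $T^{-k}\sum\ell^2(\omega/T)/J_\omega\to A/N_0$.

For the lower bound, repeat Appendix A with both $J$ and $N_*$ replaced by the constant $N_0$. Identity (A.3) holds because $t^k\int\ell^2(t\xi)\,d\xi$ does not depend on $t$. The variables $T^{-k}\sum_\omega\ell_\omega^2\iota_{\mathbf x_i}(\omega)$ are i.i.d. and uniformly bounded, with mean tending to $AN_0$. So (A.5) holds with probability tending to one, which suffices for the last step.

The eigenvalues $\zeta_j$ of $(\gamma(x_j,x_l))$ sum to $N\tau^2$. Thus

$$N-N_0=E\sum_j\frac{\zeta_j}{\sigma^2+\zeta_j}\ge\kappa,$$

with equality exactly when the matrix has rank one almost surely. Rank one forces $|\gamma|\equiv\tau^2$, and then $\gamma\equiv\tau^2$ by continuity. The converse is clear. ∎

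**Proof of Theorem 3.** The inequalities follow from Theorem 2(i) and (A.6).

Let $X$ have $p<N$ points. Apply (A.1) to $\lfloor N/p\rfloor$ copies of $X$, leaving the other points single. The resulting $S$ satisfies $S\le p$ and $\int wS\le\mathcal E(X)+p/N$. Since

$$\frac1{N-\kappa S}\le\frac1N\Big(1+\frac{\kappa S}{N-p}\Big)$$

and $(1+z)^{-1}\ge1-z$, we obtain

$$N-N_*\le\frac{\kappa N}{N-p}\Big(\mathcal E(X)+\frac pN\Big). \tag{A.7}$$

Let $N\to\infty$, so that $\kappa\to1$, and then minimize over $X$. ∎

### A.3. Appendix C: proof of Theorem 4

The number $b$ is the larger root of $1+2(1-b)^2-4sb(1-b)$. This quadratic is negative at $0.84$ and positive at $1$, so $0.84<b<1$. Put

$$\beta=(1-b)^2<0.0256,\qquad M=1+2\beta=4sb(1-b),\qquad \alpha=\tfrac12-2\beta .$$

The rescaled weight $F(t)=\ell^2(at)=(1-b|t|^s)_+^2$ has $F(1)=\beta$ and $F'(1)=-M/2$.

Let $\Lambda(t)=(1-|t|)_+$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Our auxiliary function is

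$$g(t)=M\Lambda(t)+G(t+1)-2G(t)+G(t-1),\qquad G(t)=\Lambda(t)^3(\beta-\alpha|t|).$$

**Lemma 3.** *We have $\mathcal Fg(0)=M$, and there is $c=c(s)>0$ such that for all real $x,t$,*

$$\mathcal Fg(x)\ge c\,\frac{\operatorname{sinc}^2x}{1+x^2},\qquad F(t)-g(t)\ge c\,t^2(1-|t|)^2(2-|t|)_+^3 .$$

**Proof.** Since $G'(0+)=-(\alpha+3\beta)=-M/2$, the distributional second derivative of $G$ is $\nu-M\delta_0$, where $\nu=12\alpha\Lambda^2-6(\alpha-\beta)\Lambda$. Therefore $\mathcal Fg=\operatorname{sinc}^2\cdot\,\mathcal F\nu$ and $\mathcal F\nu(0)=M$. With $z=2\pi x$,

$$\mathcal F\nu(x)=\frac{12}{z^2}\Big\{4\alpha\Big(1-\frac{\sin z}z\Big)-(\alpha-\beta)(1-\cos z)\Big\}\ge\frac{6M}{z^2}\Big(1-\frac{\sin z}z\Big).$$

Here we used $1-\cos z\le3(1-\sin z/z)$. This holds because $z-3\sin z/(2+\cos z)$ vanishes at zero and has derivative $(1-\cos z)^2/(2+\cos z)^2$. The first inequality follows.

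Both $F$ and $g$ are even and vanish outside $[-2,2]$. For $0\le t\le1$ and $u=1-t$,

$$g(t)=1-(3-6\beta)t^2+(\tfrac52-7\beta)t^3-\alpha t^4=\beta+\tfrac M2u+(\tfrac32-3\beta)u^2-\tfrac M2u^3-\alpha u^4 .$$

For $1\le t\le2$ we have $g(t)=G(t-1)$. So $F-g$ and its derivative vanish at $t=1$.

We also have $g''\le3$ on $[0,2]$. On $[0,1]$ this is read off the expansion in $u$. On $[1,2]$, $g''(t)=\nu(t-1)$ is convex with end values $3-6\beta$ and $0$. Finally, for $0<y=bt^s<1$,

$$F''(t)=2s\,y\,t^{-2}\{s(2y-1)+1-y\}. \tag{A.8}$$

*Case 1: $1\le t\le2$.* On $[1,1/a)$, (A.8) gives $F''\ge4b(3b-1)>5$. So $F-g\ge(t-1)^2$ on $[1,1/a]$. In particular $g(1/a)<0$, so the factor $\beta-\alpha(t-1)$ is negative for $t\ge1/a$. Hence $F-g=-g\ge c(2-t)^3$ on $[1/a,2]$.

*Case 2: $0\le t\le1$ and $2\le s\le4$.* Here

$$F-g=(3-6\beta)t^2-(\tfrac52-7\beta)t^3-2bt^s+\alpha t^4+b^2t^{2s}.$$

Collect equal powers and order them. The coefficient of $t^2$ is positive, also when $s=2$, and there are two sign changes. By Descartes' rule for real exponents [17, Part V], this expression has at most two positive zeros, counted with multiplicity. The zero at $1$ is thus exactly double and is the only one. Hence $F-g\ge ct^2(1-t)^2$.

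*Case 3: $0\le t\le1$ and $s>4$.* Three regions cover the interval.

- Where $y\ge0.6$, an interval ending at $t=1$, (A.8) gives $F''\ge8\cdot0.6\cdot1.2>5$. So $F-g\ge(1-t)^2$.
- Where $y<0.6$ and $t\ge0.85$, we have $F>0.16$, while the expansion in $u$ gives $g<0.14$.
- Where $t\le0.85$, we have $1-g=t^2\{1-\beta+(\tfrac32-3\beta)u+\alpha u^2\}\ge1.18\,t^2$. On the other hand, $1-F\le t^4(2-t^4)\le1.09\,t^2$.

This proves the second inequality. ∎

**Proof of (i).** For $X=(u_1,\dots,u_p)$ put $z_j=au_j$ and $Z=(z_1,\dots,z_p)$. Substituting $\xi=at$ gives $\mathcal E(X)=(a/A)\int FS_Z$. Therefore

$$\frac Aa\,\mathcal E(X)-M=\int(F-g)S_Z+\frac1p\sum_{j\ne l}\mathcal Fg(z_j-z_l). \tag{A.9}$$

Both terms on the right are nonnegative by Lemma 3, so $\mathcal E(X)\ge aM/A$.

As $w''$ has bounded variation, $\mathcal Fw(x)=O(|x|^{-3})$. By Poisson summation and $1/2<a<1$,

$$\mathcal E(X_p)=\sum_{|j|<p}\Big(1-\frac{|j|}p\Big)\mathcal Fw(j/a)=a\sum_jw(ja)+O(1/p)=\frac{aM}A+O(1/p).$$

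Inserting $M=4sb(1-b)$ and $A=4s^2/\{(s+1)(2s+1)\}$ gives the stated value. ∎

**Proof of (ii).** Choose a smooth even $\psi\ge0$ supported in $[-\frac14,\frac14]$ with $\int\psi^2=1$. Write $\Delta h(x)=2h(x)-h(x-1)-h(x+1)$, and put

$$H_1=\Delta(\psi*\psi),\qquad H_2=\Delta(\operatorname{sinc}^4),\qquad \Psi(x)=\sum_j\psi(x-z_j).$$

If $z_j$ is the right end of a run, then $Z$ has no point in $(z_j,z_j+2]$. So for $|x-z_j|\le\frac14$ we have $\Psi(x+1)=0$ and $\Psi(x)\ge\psi(x-z_j)$. These intervals are disjoint for different runs. Hence

$$\sum_{j,l}H_1(z_j-z_l)=\int\{\Psi(x)-\Psi(x+1)\}^2dx\ge r(X).$$

The functions $\psi*\psi$ and $\operatorname{sinc}^4$ have the same value and derivative at every integer, and $H_1$ has compact support. By Lemma 3,

$$|H_1(x)-H_2(x)|\le C\,\frac{\sin^2\pi x}{1+x^4}\le C\,\mathcal Fg(x),\qquad H_1(0)=H_2(0).$$

Moreover, $H_2$ is the Fourier transform of $4\sin^2(\pi t)(\Lambda*\Lambda)(t)$. This function is supported in $[-2,2]$, has double zeros at $0,\pm1$, and vanishes to fifth order at $\pm2$. By Lemma 3 it is at most $C(F-g)$. Combining these facts,

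$$r(X)\le C\Big\{p\int(F-g)S_Z+\sum_{j\ne l}\mathcal Fg(z_j-z_l)\Big\}.$$

Now apply (A.9). ∎

**Proof of (iii).** For the upper bound, use $X_p$ with $p=\lfloor\sqrt N\rfloor$ in (A.7).

For the lower bound, let $S=ES_X\in\mathcal S_N$ and $\epsilon=\int wS-c_{1,s}$. By (ii), $\epsilon>0$ and $Er(X)\le N\epsilon/\delta$.

Suppose first that $\epsilon\le1$. Partition the line into intervals of length $1/\epsilon$. A run of $p$ points has diameter at most $4p$, so $X$ meets at most $2r(X)+4N\epsilon$ intervals. By the Cauchy–Schwarz and Jensen inequalities,

$$E\,\#\{(j,l):|u_j-u_l|\le1/\epsilon\}\ge\frac{N^2}{2Er(X)+4N\epsilon}\ge\frac{cN}\epsilon .$$

Since $\operatorname{sinc}^2\ge4/\pi^2$ on $[-\frac12,\frac12]$, it follows that

$$\int\Lambda(2\xi/\epsilon)S(\xi)\,d\xi=\frac{\epsilon}{2N}\,E\sum_{j,l}\operatorname{sinc}^2\frac{\epsilon(u_j-u_l)}2\ge c .$$

The weight $w$ is bounded below on $[-\frac12,\frac12]$. A second use of Cauchy–Schwarz therefore gives $\int wS^2\ge c'/\epsilon$, with $c'$ depending only on $s$. From $(1-z)^{-1}\ge1+z+z^2$ for $0\le z<1$, we conclude that

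$$N\Phi(S)\ge1+\frac\kappa N\Big(c_{1,s}+\epsilon+\frac{\kappa c'}{N\epsilon}\Big)\ge1+\frac{d_N}N,\qquad d_N=\kappa\Big(c_{1,s}+2\sqrt{\kappa c'/N}\Big).$$

If $\epsilon>1$, the linear term alone gives the same bound for large $N$. Taking the infimum over $S$ yields $N-N_*\ge d_N-d_N^2/N$. Since $1-\kappa=O(1/N)$, this is the lower bound in (iii). ∎
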